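# Linear convergence of a projected gradient method for total variation weight selection for almost every datum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller, Rautenberg, Wu and Langer select a spatially varying total variation weight by applying a projected gradient method to a regularized bilevel problem in function space. They show that limit points are stationary, and they obtain convergence of the iterates for small data. We prove that, for an open, dense and prevalent set of data in $L^2(\Omega)$, the regularized problem has finitely many stationary points and the unmodified method converges r-linearly from every feasible starting point. The result holds on bounded Lipschitz domains in dimensions two and three, for any fixed positive regularization parameters. The transfer operator must be an invertible smoothing perturbation of a nonzero multiple of the identity, which includes denoising. The variance filter must satisfy a regularity condition, which holds for smooth filters and for the box filter on a rectangular domain.

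*Key words and phrases.* Weighted total variation, bilevel optimization, projected gradient method, linear convergence, transversality, prevalence.

## 1. Introduction

In [10, 11], an image $u$ and a weight $\alpha$ for the model
$$\text{minimize}\quad \tfrac12|Ku-f|_{L^2}^2+\int_\Omega\alpha\,|\mathcal Du|\quad\text{over }u\in BV(\Omega)$$
are computed together from a datum $f\in L^2(\Omega)$. The model is replaced by a regularized form of its Fenchel predual, and $\alpha$ is chosen to keep a local variance of the residual within a corridor. This leads to
$$
(\tilde{\mathbb P})\qquad
\begin{cases}
\text{minimize}\quad F(W(r^2))+\frac\lambda2|\alpha|_{H^1}^2\quad\text{over }(\mathbf p,\alpha)\in V\times\mathcal A_{\rm ad},\\[2pt]
\text{s.t. }\mathbf p\text{ minimizes }\ \frac\beta2|\nabla\mathbf p|_{L^2}^2+\frac\gamma2|\mathbf p|_{L^2}^2+\frac12(Bu,u)+\frac1\epsilon\sum_{i,s}\int_\Omega G_\delta(sp_i-\alpha)\,dx,
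\end{cases}
$$
where $u=B^{-1}(\operatorname{div}\mathbf p+K^*f)$ and $r=Ku-f$.

Throughout, $\Omega\subset\mathbb R^\ell$ is a bounded Lipschitz domain with $\ell\in\{2,3\}$. Function spaces are taken over $\Omega$, $(\cdot,\cdot)$ is the $L^2$ product, and $V=(H_0^1)^\ell$. The indices range over $i\in\{1,\dots,\ell\}$ and $s\in\{\pm1\}$. The operator $K\in\mathcal L(L^2)$ is such that $B=K^*K$ is invertible. We fix $\beta,\gamma,\delta,\epsilon,\lambda>0$, $0<\underline\alpha<\overline\alpha$ and $0<\underline\sigma\le\overline\sigma$, and a filter $w\in L^\infty(\Omega\times\Omega)$. The remaining objects are
$$\mathcal A_{\rm ad}=\{\alpha\in H^1:\underline\alpha\le\alpha\le\overline\alpha\},\qquad Wv(x)=\int_\Omega w(x,y)v(y)\,dy,$$
$$F(v)=\tfrac12|b(v)|_{L^2}^2,\qquad b(t)=(t-\overline\sigma^2)^+-(\underline\sigma^2-t)^+,$$
and the penalty $G_\delta$, given by $G_\delta(0)=G_\delta'(0)=0$ and $G_\delta''(t)=\min(t^+/\delta,1)$.

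Put $D=KB^{-1}$ and $\mathbf A=-\beta\boldsymbol\Delta+\gamma I-\nabla B^{-1}\operatorname{div}$, and set
$$d_{i,s}=sp_i-\alpha,\quad M_{i,s}=\tfrac1\epsilon G_\delta''(d_{i,s}),\quad M=\operatorname{diag}(M_{i,1}+M_{i,-1}),\quad m=W^*b(W(r^2)).$$
The state $\mathbf p\in V$ and the adjoint state $\mathbf q\in V$ are the unique solutions of
$$(\mathbf A\mathbf p)_i+\tfrac1\epsilon\sum_s sG_\delta'(d_{i,s})=\partial_iD^*f,\qquad(\mathbf A+M)\mathbf q=-2\nabla D^*(mr).\tag{1.1}$$
Eliminating $\mathbf p$ gives a reduced objective $\hat J$. Let $L=-\Delta+I:H^1\to(H^1)^*$ be the Riesz map. The implicit function theorem yields, as in [11, (1.6)],
$$\nabla\hat J(\alpha)=\lambda\alpha+L^{-1}Q,\qquad Q=Q(\alpha,f)=\sum_{i,s}sM_{i,s}q_i.\tag{1.2}$$
With $P$ the $H^1$-projection onto $\mathcal A_{\rm ad}$, the stationary set is
$$\mathcal S(f)=\{\alpha\in\mathcal A_{\rm ad}:\mathcal R(\alpha)=0\},\qquad\mathcal R(\alpha)=|\alpha-P(\alpha-\nabla\hat J(\alpha))|_{H^1}.$$

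For the projected gradient iterates $\alpha_n$ on a convex domain, [11, Thm. 3.1] shows that each iterate is regular, that $\mathcal R(\alpha_n)\to0$, and that limit points are stationary. Convergence of the sequence, at a q-linear rate, is obtained in [11, Thm. 3.2] when $f$ and $\lambda$ are small and the steps do not increase.

Our main result, Theorem 5.2, gives r-linear convergence of the whole sequence for an open, dense and prevalent set of data. It needs neither smallness nor monotone steps. It uses two structural hypotheses.

**(K)** $K=k_0I+K_0$, where $k_0\neq0$ and $K_0,K_0^*\in\mathcal L(L^2,H^2)$.

**(W)** $W^*\in\mathcal L(L^2,H^1)\cap\mathcal L(L^\infty,W^{1,\infty})$, and there is an open dense set $\Omega'\subset\Omega$ such that $\Delta W^*b(Wv)\in L^1_{\rm loc}(\Omega')$ for all $v\in L^1$.

Both hold for denoising on a rectangle with a box filter, the continuous counterpart of the experiments in [11, §4.3].

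We understand "almost every" as in [4, 12]. A universally measurable set $N\subset L^2$ is *Haar null* if some Borel probability measure vanishes on all translates of $N$. Countable unions of Haar null sets are Haar null and have empty interior. A set is *prevalent* if its complement lies in a Haar null set.

The proof has to deal with two obstructions. First, $f$ acts on (1.1) only through a gradient, so its variations detect only the divergence of the linearized adjoint state. We recover the missing information from the fact that, for almost every $f$, the state crosses the kinks of $G_\delta''$ in every ball. Second, the optimality system is merely Lipschitz, so the Sard–Smale theorem does not apply. We split its solution set into countably many pieces on which the active sets vary little.

Section 2 treats the projection. Section 3 proves the transversality result, and Section 4 deduces that all stationary points are nondegenerate for almost every datum. The algorithm is analyzed in Section 5.

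We end with related work. The approach of [10, 11] has been extended to other regularizers and classes of weights in [5, 9, 18]. We know of no convergence theorem for the iterates of [11] with large data. For nonconvex problems in Hilbert space, Azmi and Bernreuther [2] prove stationarity of weak limit points, and r-linear convergence under an assumed quadratic growth condition. The Kurdyka–Łojasiewicz theory [1] applies to discretizations, which are semialgebraic, but the inequality it requires is not known for $(\tilde{\mathbb P})$ with general data. Generic nondegeneracy under linear perturbations of a finite-dimensional objective is studied in [6, 21], whereas here no term is added to the objective. Our overall scheme is that of Smale [20] and Saut and Temam [19], which Joly [13] adapted to prevalence.

## 2. The projection and a fixed point map

By [17, Prop. 3.6], there is $\eta\in(0,1)$ such that
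$$|v|_{C^{0,\eta}(\overline\Omega)}\le C|Lv|_{L^2}\qquad\text{whenever }v\in H^1,\ Lv\in L^2.\tag{2.1}$$
Such a function lies in $H^2_{\rm loc}$. If $\Omega$ is convex, then also $|v|_{H^2}\le C|Lv|_{L^2}$ [8, Thm. 3.2.1.3]. The next lemma uses the penalization argument of [3, 11].

**Lemma 2.1.** *Let $v\in H^1$ with $Lv\in L^2$, and let $\alpha=Pv$. Then $L\alpha\in L^2$. Almost everywhere, $L\alpha=Lv$ on $\{\underline\alpha<\alpha<\overline\alpha\}$, $L\alpha=\alpha$ on the complement, and*
$$|L\alpha-\underline\alpha|\le|Lv-\underline\alpha|.\tag{2.2}$$

*Proof.* Put $g(t)=(t-\overline\alpha)^+-(\underline\alpha-t)^+$ and solve the monotone equation $L\alpha_k+kg(\alpha_k)=Lv$. Since $(\alpha_k-\underline\alpha,g(\alpha_k))_{H^1}\ge0$, testing with $g(\alpha_k)$ gives $|kg(\alpha_k)|_{L^2}\le|Lv-\underline\alpha|_{L^2}$. Hence $L\alpha_k$ is bounded in $L^2$, and a subsequence of $\alpha_k$ converges in $H^1$ to an element of $\mathcal A_{\rm ad}$. Monotonicity of $g$ gives $(\alpha_k-v,a-\alpha_k)_{H^1}\ge0$ for $a\in\mathcal A_{\rm ad}$. So the limit is $\alpha$, and $L\alpha\in L^2$.

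By density, $(L\alpha-Lv,a-\alpha)\ge0$ for all measurable $a$ with values in $[\underline\alpha,\overline\alpha]$. Thus $L\alpha\ge Lv$ where $\alpha<\overline\alpha$, and $L\alpha\le Lv$ where $\alpha>\underline\alpha$. As $\alpha\in H^2_{\rm loc}$, we have $\Delta\alpha=0$ a.e. on each level set of $\alpha$. The three pointwise statements follow. □

The set $\mathcal S(f)$ is the fixed point set of
$$T(\alpha,f)=P(\alpha-\lambda^{-1}\nabla\hat J(\alpha))=P(-\lambda^{-1}L^{-1}Q(\alpha,f)).$$
For continuous $a$, let $\mathcal I(a)=\{x\in\overline\Omega:a(x)\in\{\underline\alpha,\overline\alpha\}\}$. Lemma 2.1 shows that $a=T(\alpha,f)$ satisfies
$$\lambda La+Q(\alpha,f)=\big(\lambda a+Q(\alpha,f)\big)\mathbf 1_{\mathcal I(a)}.\tag{2.3}$$

**Lemma 2.2.** *The map $(\alpha,f)\mapsto(\mathbf p,r,m,\mathbf q,Q)\in V\times L^2\times L^\infty\times V\times L^2$ is Lipschitz on bounded subsets of $L^4\times L^2$. For $f$ in a bounded set and $\alpha\in\mathcal A_{\rm ad}$, the values $T(\alpha,f)$ form a relatively compact subset of $H^1\cap C(\overline\Omega)$.*

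*Proof.* The state equation is strongly monotone and $G_\delta'$ is Lipschitz, which gives the claim for $\mathbf p$ and $r$. The claim for $m$ follows from $W,W^*\in\mathcal L(L^1,L^\infty)$. The functions $M_{i,s}\in[0,1/\epsilon]$ are Lipschitz in $(\alpha,f)$ with values in $L^4$. Subtracting two adjoint equations and using $|(M-M')\mathbf q'|_{L^2}\le C|M-M'|_{L^4}|\mathbf q'|_{L^4}$ gives the claim for $\mathbf q$, and then for $Q$.

Since $\mathcal A_{\rm ad}$ is bounded in $L^4$, (2.2) bounds $LT(\alpha,f)$ in $L^2$. Now use (2.1) and the compact embedding $L^2\hookrightarrow(H^1)^*$. □

## 3. Rough data and transversality

In Sections 3 and 4 we assume (K) and (W). Then $m$ is Lipschitz on $\Omega$. By the Fredholm alternative $K$ is invertible, so $D=(K^*)^{-1}$ and $r=D\operatorname{div}\mathbf p$. With $c_0=1/k_0$,
$$D-c_0I,\quad D^*-c_0I,\quad B^{-1}-c_0^2I\ \in\ \mathcal L(L^2,H^2).\tag{3.1}$$
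We put
$$\mathbf A_0=-\beta\boldsymbol\Delta-c_0^2\nabla\operatorname{div},\qquad c_1=\frac{c_0}{\beta+c_0^2},\qquad\kappa=2c_0c_1>0.$$
The system $\mathbf A_0$ is elliptic with constant coefficients. Hence $\mathbf A_0\mathbf v\in W^{k,t}_{\rm loc}$ implies $\mathbf v\in W^{k+2,t}_{\rm loc}$ for $k\in\mathbb Z$ and $1<t<\infty$. Since $\ell\le3$, we have $H^2_{\rm loc}\subset W^{1,6}_{\rm loc}\subset C(\Omega)$.

**Remark 3.1.** Hypothesis (W) holds for every $C^2$ filter, since $W^*$ then maps into $C^2(\overline\Omega)$. It also holds if $\Omega$ is an axis-parallel box and $w(x,y)=w_0(x-y)$, where $w_0$ is a multiple of the indicator of a centered axis-parallel cube. Indeed, $w_0\in BV$ gives the two mapping properties, as well as $g:=b(Wv)\in W^{1,1}$. Write $\partial_j^2W^*g=\partial_jw_0*\partial_j(g\mathbf 1_\Omega)$. The first factor and the singular part of the second are each carried by two hyperplanes normal to $\mathbf e_j$. So the convolution is an $L^1$ function away from four fixed hyperplanes.

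### 3.1. The linearized system

Fix $(\alpha,f)\in\mathcal A_{\rm ad}\times L^2$. Measurable coefficients $\chi_{i,s},\vartheta:\Omega\to[0,1]$ are *admissible* if
$$\chi_{i,s}=\mathbf 1_{\{0<d_{i,s}<\delta\}}\ \text{ where }d_{i,s}\notin\{0,\delta\},\qquad\vartheta=b'(W(r^2))\ \text{ where }W(r^2)\notin\{\underline\sigma^2,\overline\sigma^2\}.$$
They are *standard* if, in addition, they vanish on the excluded level sets. For $(h,\varphi)\in H^1\times L^2$, define $\mathbf y,\mathbf z\in V$ and $\dot Q\in L^2$ successively by
$$
\begin{aligned}
&((\mathbf A+M)\mathbf y)_i=\textstyle\sum_s sM_{i,s}h+\partial_iD^*\varphi,\\
&\dot d_{i,s}=sy_i-h,\qquad\dot r=D\operatorname{div}\mathbf y,\qquad\dot m=2W^*(\vartheta W(r\dot r)),\\
&X_{i,s}=(\epsilon\delta)^{-1}\chi_{i,s}q_i\dot d_{i,s},\qquad X_i=X_{i,1}+X_{i,-1},\\
&(\mathbf A+M)\mathbf z+\mathbf X=-2\nabla D^*(m\dot r+\dot mr),\\
&\dot Q=\textstyle\sum_{i,s}s(M_{i,s}z_i+X_{i,s}).
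\end{aligned}\tag{3.2}
$$
These quantities are bounded linear functions of $(h,\varphi)$.

Given two sequences $(\alpha_k,f_k)$, $(\alpha_k',f_k')$ and numbers $t_k>0$, we write $[g]_k=(g(\alpha_k',f_k')-g(\alpha_k,f_k))/t_k$.

**Lemma 3.2.** *Let both sequences lie in $\mathcal A_{\rm ad}\times L^2$ and tend to $(\alpha,f)$ in $H^1\times L^2$. Suppose that $[\alpha]_k\rightharpoonup h$ in $H^1$ and $[f]_k\to\varphi$ in $L^2$. Then, along a subsequence and for some admissible coefficients, the quotients of $\mathbf p,\mathbf q,W(r^2),m,Q$ converge weakly in $L^2$ to $\mathbf y,\mathbf z,2W(r\dot r),\dot m,\dot Q$. Along this subsequence,*
$$\limsup_k|[T]_k|_{H^1}\le\lambda^{-1}|\dot Q|_{(H^1)^*}.\tag{3.3}$$

*Proof.* The quotients are bounded in the spaces of Lemma 2.2. We may therefore assume that they converge weakly (weakly-$*$ for $m$), and that $[\alpha]_k,[\mathbf p]_k,[\mathbf q]_k$ converge in $L^4$. Since $G_\delta''$ is bounded and continuous, the state equation gives the first line of (3.2). Moreover, $[r^2]_k\rightharpoonup2r\dot r$ in $L^1$, so $[W(r^2)]_k\to2W(r\dot r)$ boundedly and a.e.

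Next,
$$[M_{i,s}]_k=(\epsilon\delta)^{-1}\chi^k_{i,s}[d_{i,s}]_k,\qquad[b(W(r^2))]_k=\vartheta^k[W(r^2)]_k,$$
where $\chi_{i,s}^k,\vartheta^k\in[0,1]$ are mean slopes of $\delta G_\delta''$ and $b$. Along a subsequence their arguments converge a.e., so their weak-$*$ limits are admissible. In each product arising from the adjoint equation and from (1.2), all factors but one converge strongly. Passing to the limit gives the rest of (3.2).

Finally, (3.3) holds because $P$ is nonexpansive and $[Q]_k\to\dot Q$ in $(H^1)^*$. □

**Lemma 3.3.** *Solve (3.2) with the same coefficients for $(h,\varphi)$ and for $(h^0,0)$, marking the second solution by the superscript $0$. Then*
$$(\dot Q^0,h)-(\dot Q,h^0)=(\varphi,D\operatorname{div}\mathbf z^0).\tag{3.4}$$

*Proof.* Test the equation for $\mathbf y^0$ with $\mathbf z$, and the equation for $\mathbf z$ with $\mathbf y^0$. This gives
$$(\dot Q,h^0)=\int_\Omega\Big(2m\dot r\dot r^0+4\vartheta W(r\dot r)W(r\dot r^0)-\frac1{\epsilon\delta}\sum_{i,s}s\chi_{i,s}q_i\dot d_{i,s}\dot d^0_{i,s}\Big)dx.$$
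The integral is symmetric in the two solutions. The same computation for $(\dot Q^0,h)$ produces the additional term $-\langle\nabla D^*\varphi,\mathbf z^0\rangle$. □

### 3.2. Rough data

Let $\Gamma$ be the fundamental solution of $-\Delta$, extend $f$ by zero, and put $\boldsymbol\pi=\boldsymbol\pi[f]=\nabla(\Gamma*f)$. The map $f\mapsto\boldsymbol\pi$ is bounded from $L^2$ to $(H^1)^\ell$, and $\operatorname{div}\boldsymbol\pi=-f$. We use representatives that are absolutely continuous on almost every axis-parallel line.

We call $f$ *rough* if the following holds for every ball $U\subset\Omega$, every $i$ and every $R>0$. A non-null set of lines parallel to $\mathbf e_i$ contain a closed segment $I\subset U$ with
$$\pi_i(I)\supset[-R,R],\qquad|\pi_j|\ge R\ \text{ on }I\text{ for all }j\ne i.\tag{3.5}$$

**Lemma 3.4.** *The rough data form a prevalent subset of $L^2$.*

*Proof.* *Step 1: An open sufficient condition.* Fix $U$, $i$ and $R$. A *$k$-profile* consists of a closed axis-parallel box $\mathcal B$ with sides at most $1$ and a smooth field $\mathbf v$ with the following property. On each segment crossing $\mathcal B$ in direction $\mathbf e_i$, the component $v_i$ attains both $2k$ and $-2k$, and $|v_j|\ge2k$ for $j\ne i$. Suppose that
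$$\frac1{|\mathcal B|}\int_{\mathcal B}\big(|\boldsymbol\pi-\mathbf v|+|\partial_i(\boldsymbol\pi-\mathbf v)|\big)\,dx<k.\tag{3.6}$$
Then $\sup|\boldsymbol\pi-\mathbf v|<k$ on a set of these segments of positive measure. If $k\ge R$, they satisfy (3.5).

Let $\mathcal O$ be the open set of all $f$ that satisfy (3.6) for some $k$-profile with $k\ge R$ and $\mathcal B\subset U$. Countably many triples $(U,i,R)$ suffice, so we only need to show that $\mathcal O$ is prevalent.

*Step 2: Profiles generated by small data.* Take a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. For $0<t<1/2$, put $\zeta_t(x)=\zeta(\log|x|/\log t)$. Then $\zeta_t=1$ for $|x|\le t^2$, $\zeta_t=0$ for $|x|\ge t$, and
$$|x||\nabla\zeta_t|+|x|^2|\nabla^2\zeta_t|\le\frac C{|\log t|},\qquad|\Delta(x_j\zeta_t)|_{L^2(\mathbb R^\ell)}^2\le\frac C{|\log t|}.$$
The second estimate uses $\ell\ge2$. With $t'=t^2/2$, set
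$$\psi_k=k\Big(-2x_i+3\sum_{j\ne i}x_j\Big)\zeta_t+4kx_i\zeta_{t'},\qquad\mathcal B_k=\{0\le x_i\le t',\ |x_j|\le t'^2/2\ \ (j\ne i)\}.$$
On $\mathcal B_k$ we have $\zeta_t=1$. Hence $\partial_i\psi_k=2k$ on the face $x_i=0$, and $\partial_i\psi_k=-2k$ on the face $x_i=t'$. For small $t$, also $\partial_j\psi_k\ge2k$ on $\mathcal B_k$ for $j\ne i$. Thus $(\mathcal B_k,\nabla\psi_k)$ is a $k$-profile. Choose $t=t(k)$ less than half the radius of $U$, and so small that $|\Delta\psi_k|_{L^2(\mathbb R^\ell)}\le2^{-k}$.

*Step 3: A random perturbation.* Let $x^1,x^2,\dots$ be independent and uniformly distributed in the ball $U'$ concentric with $U$ and of half its radius. Put $\tilde f=-\sum_k\Delta\psi_k(\cdot-x^k)$, and fix $f\in L^2$. The field $\boldsymbol\pi[f+\tilde f]-\nabla\psi_k(\cdot-x^k)$ does not depend on $x^k$, and its $H^1$ norm is at most $C(1+|f|_{L^2})$.

Consider the left side of (3.6) for $f+\tilde f$ and the $k$-th profile translated by $x^k$. By Fubini's theorem, its expectation is at most $C(1+|f|_{L^2})/|U'|$. Markov's inequality bounds the probability that $f+\tilde f\notin\mathcal O$ by $C_f/k$ for every $k\ge R$. This probability is therefore zero. □

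We next identify the singular parts of $\mathbf p$ and $\mathbf q$. We have $\mathbf A_0\boldsymbol\pi=(\beta+c_0^2)\nabla f$. For any Lipschitz function $m$, the product rule gives
$$\mathbf A_0(m\boldsymbol\pi)=(\beta+c_0^2)\nabla(mf)+\mathbf R,\tag{3.7}$$
where the components of $\mathbf R$ are linear combinations of terms $\partial_jm\,\partial_k\pi_l$ and $\partial_k(\pi_l\,\partial_jm)$.

**Lemma 3.5.** *We have $\mathbf p-c_1\boldsymbol\pi\in H^2_{\rm loc}$, and $\tilde{\mathbf q}:=\mathbf q-\kappa m\mathbf p$ is continuous in $\Omega$.*

*Proof.* By (1.1) and (3.1), $\mathbf A_0\mathbf p-c_0\nabla f\in L^2$, which proves the first claim. It follows that $r+c_0c_1f\in H^1_{\rm loc}$. The adjoint equation then gives $\mathbf A_0\mathbf q-2c_0^2c_1\nabla(mf)\in L^2_{\rm loc}$. By (3.7), $\mathbf A_0(\mathbf q-\kappa c_1m\boldsymbol\pi)\in W^{-1,6}_{\rm loc}$, so $\mathbf q-\kappa c_1m\boldsymbol\pi$ is continuous. □

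### 3.3. Transversality

By (3.4), variations of $f$ detect only $\operatorname{div}\mathbf z$. For rough data this is enough.

**Proposition 3.6.** *Let $f$ be rough, let $\alpha\in\mathcal A_{\rm ad}\cap C(\overline\Omega)$, and let $O\subset\Omega$ be open. Consider (3.2) with standard coefficients and $\varphi=0$. Assume that $h$ is continuous on $O$, and that $\chi_{i,s}q_ih=0$ a.e. on $\Omega\setminus O$ for all $i,s$. If $\operatorname{div}\mathbf z=0$, then $\dot Q=0$.*

*Proof.* We use the following product rule, obtained by mollifying $\zeta$. If $\zeta\in H^1\cap L^\infty$, $\mathbf v\in L^2$ and $\operatorname{div}\mathbf v\in L^1$, all locally, then $\operatorname{div}(\zeta\mathbf v)=\zeta\operatorname{div}\mathbf v+\mathbf v\cdot\nabla\zeta\in L^1_{\rm loc}$.

*Step 1: $\dot m=0$.* Since $M_{i,s}\in H^1\cap L^\infty$, the first line of (3.2) gives $\mathbf A_0\mathbf y\in L^6\cap W^{1,1}$. Hence $\mathbf y\in W^{2,6}_{\rm loc}$ and $\Delta\operatorname{div}\mathbf y\in L^1$. By (3.1),
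$$\dot r\in W^{1,6}_{\rm loc},\qquad\Delta\dot r\in L^1.\tag{3.8}$$
Taking the divergence of the equation for $\mathbf z$, and using $\operatorname{div}\mathbf z=0$, gives
$$2\Delta D^*(m\dot r+\dot mr)=-\operatorname{div}(M\mathbf z+\mathbf X).\tag{3.9}$$
The right side lies in $H^{-1}$. So $m\dot r+\dot mr\in H^1_{\rm loc}$, and therefore $\dot mr\in H^1_{\rm loc}$.

By (W), $\dot m$ is Lipschitz. If $\dot m(x_0)\neq0$, then $r$ is of class $H^1$ near $x_0$, and so is $f$ by Lemma 3.5. Then $\boldsymbol\pi$ is of class $H^2$, hence bounded, near $x_0$. This contradicts roughness, so $\dot m=0$.

*Step 2: Continuity along lines.* By (W), (3.8) and the product rule, $\Delta(m\dot r)\in L^1_{\rm loc}(\Omega')$. Also $M\mathbf z\in W^{1,1}$. Thus (3.9) gives $\operatorname{div}\mathbf X\in L^1_{\rm loc}(\Omega')$.

Fix $i$ and put
$$\zeta=\prod_{j\ne i}\min\big((|p_j|-\overline\alpha-\delta)^+,1\big)\in H^1\cap L^\infty.$$
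Then $\zeta X_j=0$ for $j\ne i$, so $\partial_i(\zeta X_i)=\operatorname{div}(\zeta\mathbf X)\in L^1_{\rm loc}(\Omega')$. Consequently, on almost every line parallel to $\mathbf e_i$, the function $\zeta X_i$ agrees a.e. in $\Omega'$ with a continuous function.

*Step 3: The jumps vanish.* Put $\hat h=h\mathbf 1_O$. This function is continuous on the open dense set $\Omega''=\Omega'\setminus\partial O$. By hypothesis,
$$\epsilon\delta X_{i,s}=\mathbf 1_{\{0<d_{i,s}<\delta\}}\,q_i(sy_i-\hat h)\quad\text{a.e. in }\Omega.\tag{3.10}$$
Let $U\Subset\Omega''$ be a ball. The field $\mathbf p-c_1\boldsymbol\pi$ is bounded on $U$. Roughness, with $R$ large, therefore gives a non-null family of segments $I\subset U$ on which $\zeta=1$ and $p_i$ takes values above $\overline\alpha+\delta$ and below $-\overline\alpha-\delta$. Choose one on which $\mathbf p$ and $\mathbf q=\tilde{\mathbf q}+\kappa m\mathbf p$ are continuous, (3.10) holds a.e., and the conclusion of Step 2 holds.

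Fix $s$. The sets $\{d_{i,s}\le0\}$ and $\{d_{i,s}>0\}$ have positive length in $I$. Their essential supports are closed and cover the connected set $I$, so they share a point $x_0$. By continuity $d_{i,s}(x_0)=0$. Near $x_0$ in $I$ we have $d_{i,s}<\delta$, and $X_{i,-s}=0$ because $d_{i,s}+d_{i,-s}=-2\alpha<0$.

In every small neighborhood of $x_0$, the function $\epsilon\delta X_i$ thus equals $0$ on one set of positive length and $q_i(sy_i-\hat h)$ on another. Step 2 forces $q_i(sy_i-\hat h)=0$ at $x_0$. The same argument with $\{d_{i,s}<\delta\}$ and $\{d_{i,s}\ge\delta\}$ gives a zero of this product at a point where $d_{i,s}=\delta$.

It follows that, for $t\in\{0,\delta\}$ and $s=\pm1$, the continuous function
$$\big(\tilde q_i+\kappa ms(\alpha+t)\big)(sy_i-\hat h)$$
has a zero in every ball of $\Omega''$. It therefore vanishes on $\Omega''$. Comparing the two values of $t$, and then the two values of $s$, we obtain
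$$my_i=\tilde q_iy_i=m\hat h=\tilde q_i\hat h=0\quad\text{on }\Omega''.$$
By continuity, the first two products vanish on $\Omega$ and the last two vanish on $O$. Hence $q_iy_i=q_i\hat h=0$ a.e. in $\Omega$, and (3.10) gives $X_{i,s}=0$ for all $i,s$.

*Step 4: Conclusion.* Test the equation for $\mathbf z$ with $\mathbf z$. As $\mathbf X=0$ and $\operatorname{div}\mathbf z=0$, we find $\langle(\mathbf A+M)\mathbf z,\mathbf z\rangle=0$. Thus $\mathbf z=0$ and $\dot Q=0$. □

## 4. Nondegeneracy for almost every datum

We call $\alpha\in\mathcal S(f)$ *nondegenerate* if there is $C$ such that
$$|\alpha_1-\alpha_2|_{H^1}\le C\,\big|\big(\alpha_1-T(\alpha_1,f')\big)-\big(\alpha_2-T(\alpha_2,f')\big)\big|_{H^1}\tag{4.1}$$
for all $\alpha_1,\alpha_2\in\mathcal A_{\rm ad}$ near $\alpha$ in $H^1$ and all $f'$ near $f$ in $L^2$. Let $\mathcal G$ be the set of data all of whose stationary points are nondegenerate.

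**Theorem 4.1.** *Under (K) and (W), the set $\mathcal G$ is open, dense and prevalent in $L^2$.*

The proof occupies the rest of this section.

### 4.1. Tangent spaces

Let $\mathcal M=\{(\alpha,f):f\text{ rough},\ \alpha\in\mathcal S(f)\}$. For $\xi=(\alpha,f)\in\mathcal M$, put $O=\Omega\setminus\mathcal I(\alpha)$ and $\nu=\lambda L\alpha+Q\in L^2$. Define the closed subspaces
$$Z=\overline{\{v\in H^1:v=0\text{ a.e. near }\mathcal I(\alpha)\}}^{\,H^1},\qquad Y=\{v\in H^1:\nu v=0\text{ a.e.}\}.$$
By (2.3), $Z\subset Y$. Orthogonal projections in $H^1$ are denoted by $\Pi$.

The *switching functions* $\mathfrak s$ of $\xi$ are
$$d_{i,s},\quad d_{i,s}-\delta,\quad W(r^2)-\underline\sigma^2,\quad W(r^2)-\overline\sigma^2,\quad Q+\lambda\alpha,\quad\omega_{i,s}:=sq_i+\kappa md_{i,s}.$$
Their variations $\dot{\mathfrak s}$ are $\dot d_{i,s}$ for the first two, $2W(r\dot r)$ for the next two, and then $\dot Q+\lambda h$ and $sz_i+\kappa m\dot d_{i,s}+\kappa\dot md_{i,s}$.

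Using standard coefficients, let $\mathcal T_\xi$ be the closed subspace of all $(h,\varphi)\in Z\times L^2$ such that
$$\langle\lambda Lh+\dot Q,v\rangle=0\ \ \text{for all }v\in Y,\qquad\dot{\mathfrak s}=0\ \text{ a.e. on }\{\mathfrak s=0\}\ \text{ for all }\mathfrak s.\tag{4.2}$$
The conditions on the first four switching functions do not involve the coefficients. When they hold, the solution of (3.2) is the same for all admissible coefficients.

Fix an orthonormal basis $(v_n)$ of $H^1$, and equip $\mathcal M$ with the metric
$$
\begin{aligned}
\mathfrak d(\xi,\xi')={}&|\alpha-\alpha'|_{H^1}+|f-f'|_{L^2}+\sum_{\mathfrak s}\big|\{\mathfrak s=0\}\,\triangle\,\{\mathfrak s'=0\}\big|\\
&+\sum_n2^{-n}\big(|(\Pi_Z-\Pi_{Z'})v_n|_{H^1}+|(\Pi_Y-\Pi_{Y'})v_n|_{H^1}\big).
\end{aligned}
$$
The space $(\mathcal M,\mathfrak d)$ embeds in a countable product of separable metric spaces, so it is separable. Convergence in it implies strong convergence of the projections, that is, convergence of $Z$ and $Y$ in the sense of Mosco [16]. The lattice arguments below are in the spirit of Mignot [15].

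**Lemma 4.2.** *Let $\xi_k\to\xi$ in $(\mathcal M,\mathfrak d)$ and $t_k>0$. If $h_k:=(\alpha_k-\alpha)/t_k\rightharpoonup h$ in $H^1$ and $(f_k-f)/t_k\to\varphi$ in $L^2$, then $(h,\varphi)\in\mathcal T_\xi$.*

*Proof.* By Lemma 3.2, $(\mathfrak s_k-\mathfrak s)/t_k\rightharpoonup\dot{\mathfrak s}$ in $L^2$, along a subsequence and for some admissible coefficients. The quotient vanishes on $\{\mathfrak s=0\}$ outside a set whose measure tends to zero. Hence $\dot{\mathfrak s}=0$ on $\{\mathfrak s=0\}$, and the coefficients may be taken standard.

By Lemma 2.2, $\alpha_k\to\alpha$ uniformly. Choose $\zeta\in C^1(\overline\Omega)$ equal to $1$ near $\{\alpha=\underline\alpha\}$ and to $0$ near $\{\alpha=\overline\alpha\}$. With $h_k=h_k^+-h_k^-$, write
$$h_k=\big(\zeta h_k^+-(1-\zeta)h_k^-\big)+\big((1-\zeta)h_k^+-\zeta h_k^-\big).$$
Both terms are continuous and bounded in $H^1$. For large $k$ the first vanishes on $\mathcal I(\alpha_k)$, and the second vanishes on $\mathcal I(\alpha)$. The truncation $v\mapsto\operatorname{sign}(v)(|v|-t)^+$, $t\downarrow0$, shows that they lie in $Z_k$ and $Z$, respectively. Since $\Pi_{Z_k}\to\Pi_Z$ strongly, their weak limit points lie in $Z$. So $h\in Z$.

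Let $0\le v\in Y$ and put $\tilde v_k=\min((\Pi_{Y_k}v)^+,v)$. Then $\tilde v_k\in Y_k\cap Y$ and $\tilde v_k\to v$ in $H^1$. Dividing $(\nu_k-\nu,\tilde v_k)=0$ by $t_k$ and passing to the limit gives $\langle\lambda Lh+\dot Q,v\rangle=0$. A general $v\in Y$ is the difference of $v^+,v^-\in Y$. □

### 4.2. A Sard-type argument

**Proposition 4.3.** *There is a Haar null set $N$ such that, for every $\xi=(\alpha,f)\in\mathcal M$ with $f\notin N$, the space $\mathcal T_\xi$ is the graph of a compact linear operator $L^2\ni\varphi\mapsto h\in Z$.*

*Proof.* *Step 1: Surjectivity.* Fix $\xi\in\mathcal M$ and define, with standard coefficients,
$$\mathcal F:Z\times L^2\to Z,\qquad\mathcal F(h,\varphi)=\lambda h+\Pi_ZL^{-1}\dot Q.$$
Then $\mathcal T_\xi\subset\ker\mathcal F$. The second term is compact, and $\mathcal F(\cdot,0)$ is self-adjoint by (3.4). Let $\mathcal K$ be the finite-dimensional kernel of $\mathcal F(\cdot,0)$. We claim that
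$$\Pi_{\mathcal K}\mathcal F(0,\cdot):L^2\to\mathcal K\quad\text{is onto}.\tag{4.3}$$
Let $h^0\in\mathcal K$ be orthogonal to its range. By (3.4) with $h=0$, $\operatorname{div}\mathbf z^0=0$. In $O$ we have $\lambda(-\Delta+I)h^0=-\dot Q^0\in L^2$, so $h^0$ is continuous there. Outside $O$ it vanishes a.e. Proposition 3.6 gives $\dot Q^0=0$, whence $h^0=0$. This proves (4.3).

*Step 2: Local coordinates.* Fix a countable family $\mathcal D$ of finite-rank operators $H^1\to L^2$ that is norm dense among all such operators. Let $\Lambda_0$ be a linear right inverse of the map in (4.3), and put $\Lambda=\Lambda_0\Pi_{\mathcal K}$. If $\mathcal F(h,\Lambda h)=0$, then applying $\Pi_{\mathcal K}$ gives $\Pi_{\mathcal K}h=0$. It follows that $\mathcal F(h,0)=0$, so $h=0$. By the Fredholm alternative, $h\mapsto\mathcal F(h,\Lambda h)$ is invertible. This persists under small perturbations, so we may replace $\Lambda$ by an element of $\mathcal D$.

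Write $g(\xi')=f'-\Lambda\alpha'$. There is $j\in\mathbb N$ such that
$$|\alpha'-\alpha|_{H^1}\le j\,|g(\xi')-g(\xi)|_{L^2}\qquad\text{whenever }\mathfrak d(\xi',\xi)<1/j.\tag{4.4}$$
Otherwise there are $\xi_k\to\xi$ with $t_k=|\alpha_k-\alpha|_{H^1}>0$ and $(g(\xi_k)-g(\xi))/t_k\to0$. Along a subsequence, $(\alpha_k-\alpha)/t_k\rightharpoonup h$ and $(f_k-f)/t_k\to\Lambda h$. Lemma 4.2 gives $\mathcal F(h,\Lambda h)=0$, so $h=0$ and $\dot Q=0$. But $|[T]_k|_{H^1}=1$, since these points are fixed points of $T$. This contradicts (3.3).

*Step 3: The exceptional set.* By separability, $\mathcal M$ is a countable union of sets $\mathcal P$ of diameter less than $1/j$, on each of which (4.4) holds with one pair $(\Lambda,j)$. On such a set, $\Lambda\alpha$ is a Lipschitz function of $g$. Extend it to a Lipschitz map $H:L^2\to\operatorname{ran}\Lambda$, and put $\Theta=I+H$. Then $\Theta(g(\xi))=f$ for $\xi\in\mathcal P$.

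For every $k$, split $\mathcal P$ further into countably many nonempty sets $\mathcal P'$ of diameter less than $1/k$. Let $E_n$ be the span of $\operatorname{ran}\Lambda$ and the first $n$ elements of an orthonormal basis of $L^2$. For each pair $(\mathcal P',n)$, let $\mathcal N$ be the Borel set of all $g\in L^2$ for which one of the following holds:

- the restriction of $\Theta$ or of $\operatorname{dist}(\cdot,g(\mathcal P'))$ to $g+E_n$ is not differentiable at $g$;
- the derivative at $g$ of the restriction of $\Theta$ is singular.

The map $\Theta$ preserves every coset of $E_n$. By Rademacher's theorem and the area formula [7], $\Theta(\mathcal N)$ meets each coset in a Lebesgue null set. It is also analytic, hence universally measurable. So it is Haar null. Let $N$ be the union of these countably many sets.

*Step 4: Points outside the exceptional set.* Let $\xi\in\mathcal P$ with $f\notin N$, put $g=g(\xi)$, and let $e\in E_n$. Let $\mathcal P_k'$ be the piece of level $k$ containing $\xi$. The function $\operatorname{dist}(\cdot,g(\mathcal P'_k))$ is minimal at $g$ and differentiable there along $E_n$, so this derivative is zero. Hence there are $0<t_k<1/k$ and $\xi_k\in\mathcal P'_k$ with
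$$|g(\xi_k)-g-t_ke|_{L^2}\le t_k/k.$$
Then $\xi_k\to\xi$ in $(\mathcal M,\mathfrak d)$ and $(f_k-f)/t_k\to\Theta'(g)e$. By (4.4), $(\alpha_k-\alpha)/t_k$ is bounded. Lemma 4.2 gives $(h,\Theta'(g)e)\in\mathcal T_\xi$ for some $h$. Since $\Theta'(g)E_n=E_n$ for every $n$, the projection of $\mathcal T_\xi$ to $L^2$ is dense.

On this dense set, $\Pi_{\mathcal K}\mathcal F(0,\varphi)=0$. By (4.3), $\mathcal K=\{0\}$. Thus $\ker\mathcal F$ is the graph of the compact operator $-\mathcal F(\cdot,0)^{-1}\mathcal F(0,\cdot)$. Its closed subspace $\mathcal T_\xi$ has dense projection, so it is the whole graph. □

### 4.3. From tangent spaces to nondegeneracy

We first test (4.2) with oscillating data.

**Lemma 4.4.** *Let $(\alpha,f)\in\mathcal M$ with $f\notin N$. Then the sets $\{d_{i,s}\in\{0,\delta\}\}$ are null, and $\chi_{i,s}q_i=0$ a.e. on $\{Q+\lambda\alpha=0\}$.*

*Proof.* Fix $i$ and $\phi\in C_c^\infty(\Omega)$. Put
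$$g_k=\phi\cos(kx_i),\qquad\psi_k=-k^{-2}g_k,\qquad\varphi_k=-c_1^{-1}\Delta\psi_k.$$
Then $\varphi_k\rightharpoonup0$ in $L^2$. Let $(h_k,\varphi_k)\in\mathcal T_\xi$, and solve (3.2) with standard coefficients. Proposition 4.3 gives $h_k\to0$ in $H^1$. Also $\mathbf y_k,\mathbf z_k\rightharpoonup0$ in $V$ and $W(r\dot r_k)\to0$ in $L^2$. Hence $\dot m_k\to0$ in $H^1\cap L^\infty$.

By (3.1) and (3.2), $\mathbf A_0(\mathbf y_k-\nabla\psi_k)\to0$ in $V^*$. Coercivity gives $\mathbf y_k-\nabla\psi_k\to0$ in $V$. Using (3.7) for $\nabla\psi_k=\boldsymbol\pi[-\Delta\psi_k]$, we then have in $V^*$
$$\mathbf A_0\mathbf z_k=-2c_0^2\nabla(m\Delta\psi_k)+o(1)=\kappa\mathbf A_0(m\nabla\psi_k)+o(1).$$
So $\mathbf z_k-\kappa m\nabla\psi_k\to0$ in $V$. In particular,
$$\partial_i\mathbf y_k=g_k\mathbf e_i+o(1),\qquad\partial_i\mathbf z_k=\kappa mg_k\mathbf e_i+o(1)\quad\text{in }L^2.$$

Split $\{\chi_{i,s}=1\}$ into finitely many sets on which all $\chi_{j,s'}$ are constant. On each of them, $\dot Q+\lambda h$ agrees with a $W^{1,1}$ function, and we differentiate that function. On these sets $M_{i,s}=d_{i,s}/(\epsilon\delta)$ and $M_{i,-s}=\chi_{i,-s}=0$. With errors that tend to zero in $L^1$, we obtain
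$$
\begin{aligned}
\partial_i\dot d_{i,s}&=sg_k+o(1),\\
\partial_i(\dot Q+\lambda h)&=(\epsilon\delta)^{-1}s\,\omega_{i,s}\,g_k+o(1)\quad\text{on }\{\chi_{i,s}=1\},\\
\partial_i\dot\omega_{i,s}&=2s\kappa m\,g_k+o(1).
\end{aligned}
$$
The gradient of a $W^{1,1}$ function vanishes a.e. on its zero set. By (4.2), each left side therefore vanishes a.e. on the zero set of the corresponding switching function. Since $|g_k|\to\frac2\pi|\phi|$ weakly-$*$ in $L^\infty$ and $\phi$ is arbitrary, the coefficient of $g_k$ vanishes a.e. there.

The first line shows that the level sets are null. The second gives $\omega_{i,s}=0$ on $\{\chi_{i,s}=1\}\cap\{Q+\lambda\alpha=0\}$. The third gives $m=0$, and hence $q_i=0$, on $\{\omega_{i,s}=0\}$. □

*Proof of Theorem 4.1.* *Step 1: Openness.* Suppose $f_k\to f\in\mathcal G$ and $\alpha_k\in\mathcal S(f_k)$ is degenerate. By Lemma 2.2, a subsequence of $\alpha_k$ converges to some $\alpha\in\mathcal S(f)$. The estimate (4.1) near $(\alpha,f)$ makes $\alpha_k$ nondegenerate for large $k$, a contradiction.

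By Lemma 3.4, it remains to show that every $\xi=(\alpha,f)\in\mathcal M$ with $f\notin N$ is nondegenerate. Prevalence and density then follow.

*Step 2: A limiting direction.* Suppose (4.1) fails at such a point. Then there are $\alpha_k,\alpha'_k\to\alpha$ and $f_k=f_k'\to f$ such that, with $t_k=|\alpha_k'-\alpha_k|_{H^1}>0$,
$$[\alpha]_k-[T]_k\to0\quad\text{in }H^1.$$
We may assume $[\alpha]_k\rightharpoonup h^0$. Lemma 3.2 gives a solution of (3.2) for $(h^0,0)$ with admissible coefficients, and (3.3) shows that $\dot Q^0\ne0$. By Lemma 4.4, the coefficients $\chi_{i,s}$ are the standard ones.

Put $a_k=T(\alpha_k,f_k)$ and $\nu_k=\lambda La_k+Q(\alpha_k,f_k)$, and define $a'_k,\nu_k'$ likewise. Then $a_k,a_k'\to\alpha$ in $H^1$ and uniformly. If $v$ vanishes near $\mathcal I(\alpha)$, then (2.3) gives $(\nu_k,v)=(\nu_k',v)=0$ for large $k$. Therefore
$$\langle\lambda Lh^0+\dot Q^0,v\rangle=0\qquad\text{for all }v\in Z.\tag{4.5}$$
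In particular, $h^0$ is continuous on $O$.

Next, $\nu_k\rightharpoonup\nu$ in $L^2$, and $\lambda a_k+Q(\alpha_k,f_k)\to\lambda\alpha+Q$ in $L^2$. By (2.3),
$$\int_\Omega\nu^2\,dx=\lim_k\,(\nu,\nu_k)=\lim_k\int_{\mathcal I(a_k)}\nu^2\,dx.$$
So $|\{\nu\ne0\}\setminus\mathcal I(a_k)|\to0$, and the same holds for $a_k'$. For large $k$, uniform convergence forces $a_k=a'_k$ on $\mathcal I(a_k)\cap\mathcal I(a'_k)$. Since $(a_k'-a_k)/t_k\to h^0$ in $L^2$, we conclude that $h^0\in Y$.

*Step 3: Contradiction.* Given $\varphi\in L^2$, take $h$ with $(h,\varphi)\in\mathcal T_\xi$. Its solution of (3.2) is the same for all admissible coefficients, so Lemma 3.3 applies. Testing (4.5) with $h$ and (4.2) with $h^0$ gives $(\varphi,D\operatorname{div}\mathbf z^0)=0$. Thus $\operatorname{div}\mathbf z^0=0$.

Almost everywhere on $\Omega\setminus O$, either $\nu\ne0$ and $h^0=0$, or $Q+\lambda\alpha=0$ and $\chi_{i,s}q_i=0$. The proof of Proposition 3.6 uses nothing about $\vartheta$ beyond its boundedness, so it applies to $h^0$. It gives $\dot Q^0=0$, a contradiction. □

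## 5. The projected gradient method and its convergence

We consider the method of [11] with a feasible starting point and no stopping test.

> **Algorithm 1** (projected gradient method).
>
> **Input:** $\alpha_0\in\mathcal A_{\rm ad}$, $0<\underline\mu\le\mu_0\le\overline\mu<\infty$, $0<\theta_-<1\le\theta_+$, $0<c<1$.
>
> For $n=0,1,\dots$:
>
> 1. Let $\tau_n$ be the largest element of $\{\theta_-^j\mu_n:j\ge0\}$ for which $\alpha_{n+1}=P(\alpha_n-\tau_n\nabla\hat J(\alpha_n))$ satisfies
> $$\hat J(\alpha_n)-\hat J(\alpha_{n+1})\ge c\,(\nabla\hat J(\alpha_n),\alpha_n-\alpha_{n+1})_{H^1}.$$
> 2. Set $\mu_{n+1}=\min(\max(\theta_+\tau_n,\underline\mu),\overline\mu)$.

The first result holds for every datum and uses neither (K) nor (W).

**Theorem 5.1.** *Let $f\in L^2$, and let $\{\alpha_n\}$ be generated by Algorithm 1.*

*(i) We have $\sum_n\mathcal R(\alpha_n)^2<\infty$. The sequence is relatively compact in $H^1$, and its limit points form a nonempty compact connected subset of $\mathcal S(f)\subset C^{0,\eta}(\overline\Omega)$.*

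*(ii) If $L\alpha_0\in L^2$, then all iterates lie in $C^{0,\eta}(\overline\Omega)$. If also $\lambda\overline\mu<2$, they are bounded in that space.*

*For convex $\Omega$, the space $C^{0,\eta}(\overline\Omega)$ may be replaced by $H^2$.*

*Proof.* (i) By Lemma 2.2, $\nabla\hat J$ has a Lipschitz constant $L_J>0$ on $\mathcal A_{\rm ad}$. For $\alpha(\tau)=P(\alpha-\tau\nabla\hat J(\alpha))$ we have
$$(\nabla\hat J(\alpha),\alpha-\alpha(\tau))_{H^1}\ge\tau^{-1}|\alpha-\alpha(\tau)|_{H^1}^2.$$
By the descent lemma, every $\tau\le2(1-c)/L_J$ is accepted. With $s_n=|\alpha_{n+1}-\alpha_n|_{H^1}$, we get
$$\min\big(\underline\mu,\,2\theta_-(1-c)/L_J\big)\le\tau_n\le\overline\mu,\qquad\hat J(\alpha_n)-\hat J(\alpha_{n+1})\ge\frac c{\overline\mu}\,s_n^2.\tag{5.1}$$
The function $\tau\mapsto|\alpha-\alpha(\tau)|_{H^1}$ is nondecreasing, and its quotient by $\tau$ is nonincreasing [2, Lemma 1]. Hence $s_n$, $\mathcal R(\alpha_n)$ and $|\alpha_n-T(\alpha_n,f)|_{H^1}$ are comparable, with constants independent of $n$ and $\alpha_0$. Since $\hat J\ge0$, they are square summable.

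Lemma 2.2 now gives relative compactness and stationarity of limit points. The limit set is connected because $s_n\to0$. Regularity of stationary points follows from Lemma 2.1 and (2.1).

(ii) By (2.2) and (1.2),
$$|L\alpha_{n+1}-\underline\alpha|_{L^2}\le|1-\lambda\tau_n|\,|L\alpha_n-\underline\alpha|_{L^2}+\tau_n|\lambda\underline\alpha+Q(\alpha_n,f)|_{L^2}.$$
The last term is bounded. If $\lambda\overline\mu<2$, then $\sup_n|1-\lambda\tau_n|<1$ by (5.1). Conclude with (2.1), or with its $H^2$ version. □

We can now state the main result.

**Theorem 5.2.** *Let $\Omega\subset\mathbb R^\ell$, $\ell\in\{2,3\}$, be a bounded Lipschitz domain, and assume (K) and (W). For every fixed choice of the parameters in $(\tilde{\mathbb P})$, there is an open, dense and prevalent set $\mathcal G\subset L^2$ such that the following holds for each $f\in\mathcal G$.*

*(i) The set $\mathcal S(f)$ is finite, and there is $C$ with*
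$$\operatorname{dist}_{H^1}(\alpha,\mathcal S(f))\le C\,\mathcal R(\alpha)\qquad\text{for all }\alpha\in\mathcal A_{\rm ad}.\tag{5.2}$$

*(ii) Every sequence generated by Algorithm 1 converges to some $\alpha^*\in\mathcal S(f)$. There are $\rho\in(0,1)$, independent of $\alpha_0$, and $C'>0$ such that the weights, states and images satisfy*
$$|\alpha_n-\alpha^*|_{H^1}+|\mathbf p_n-\mathbf p^*|_V+|u_n-u^*|_{L^2}\le C'\rho^n.$$
*The objective values converge q-linearly.*

*(iii) If in addition $L\alpha_0\in L^2$ and $\lambda\overline\mu<2$, then $\alpha_n\to\alpha^*$ r-linearly in $C(\overline\Omega)$.*

*Proof.* Take $\mathcal G$ from Theorem 4.1.

(i) The set $\mathcal S(f)$ is nonempty by Theorem 5.1, compact by Lemma 2.2, and discrete by (4.1). So it is finite.

If (5.2) fails, there are $a_k\in\mathcal A_{\rm ad}$ with $\operatorname{dist}(a_k,\mathcal S(f))>k|a_k-T(a_k,f)|_{H^1}$. The range of $T(\cdot,f)$ is bounded, so the left side is at most $|a_k-T(a_k,f)|_{H^1}+C$. Thus $a_k-T(a_k,f)\to0$, and a subsequence converges to some $\alpha\in\mathcal S(f)$. This contradicts (4.1) with $\alpha_1=a_k$ and $\alpha_2=\alpha$.

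(ii) The limit set is connected and finite, so $\alpha_n\to\alpha^*$. For the rate we use the error bound argument of Luo and Tseng [14]. For large $n$, the point of $\mathcal S(f)$ nearest to $\alpha_n$ is $\alpha^*$. Then (5.2) gives
$$|\alpha_n-\alpha^*|_{H^1}+|\alpha_{n+1}-\alpha^*|_{H^1}\le C_1s_n.$$
Put $e_n=\hat J(\alpha_n)-\hat J(\alpha^*)\ge0$. Lipschitz continuity of $\nabla\hat J$, the projection inequality and (5.1) yield
$$
\begin{aligned}
e_{n+1}&\le(\nabla\hat J(\alpha_n),\alpha_{n+1}-\alpha^*)_{H^1}+C_2s_n^2\\
&\le\tau_n^{-1}(\alpha_n-\alpha_{n+1},\alpha_{n+1}-\alpha^*)_{H^1}+C_2s_n^2\\
&\le C_3(e_n-e_{n+1}),
\end{aligned}
$$
with $C_3$ independent of $\alpha_0$. So $e_{n+1}\le\rho^2e_n$ for large $n$, where $\rho^2=C_3/(1+C_3)$. By (5.1), $|\alpha_n-\alpha^*|_{H^1}^2\le C_1^2\overline\mu\,e_n/c$. Lemma 2.2 transfers the rate to $\mathbf p_n$ and $u_n$.

(iii) Combine (ii) and Theorem 5.1(ii) with the interpolation inequality
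$$|v|_{C(\overline\Omega)}\le C|v|_{L^2}^{\theta}\,|v|_{C^{0,\eta}(\overline\Omega)}^{1-\theta},\qquad\theta=\frac{2\eta}{2\eta+\ell}.\qquad\square$$

**Remark 5.3.** Roughness is a tool of the proof and is not required of the datum. Since $\mathcal G$ is open and dense, it contains a dense set of smooth functions. Prevalence provides a random perturbation that moves any given datum into $\mathcal G$ with probability one. We do not claim probability one for every prescribed noise law.

## 6. Conclusion

In dimensions two and three, and under (K) and (W), the projected gradient method of [11] converges r-linearly for an open, dense and prevalent set of data of arbitrary size. For these data, (5.2) also shows that the proximity measure used as a stopping test in [11] controls the distance to the stationary set.

The limit is a stationary point of the regularized problem and need not be a minimizer. The constants depend on the datum and on the regularization parameters. We leave open whether the iterates converge for the exceptional data, and whether the result extends to arbitrary bounded filters or to Fourier and wavelet transfer operators.
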